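\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\begin{center}
{\Large\textbf{The Lipschitz Cost of Boundary Interpolation on Triangles via Neural Networks with Finitely Many Weight Directions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}
Bhat and Khan interpolate a function on the whole boundary of a triangle by neural network operators whose weights vary with the input. We study how far this can be done with constant weights in finitely many directions, that is, by sums of ridge functions. Three directions interpolate $C^\beta$ data with $C^\beta$ profiles for every real $\beta\ge0$ other than $1$. Our main results concern the excluded case. We construct a Lipschitz function on the boundary which is not a finite sum of Lipschitz ridge functions, whatever the directions, and we show that a generic $C^1$ function has the same property. We also measure the loss. Suppose that $n$ directions, which may depend on $\eps$ but not on the data, must reproduce all $1$-Lipschitz boundary data to within $\eps$. For small $\eps$, the least worst-case sum of the Lipschitz constants of the profiles is at least $c_n(\log\frac1\eps)^{1/(n+1)}/\log\log\frac1\eps$ and, when $n\ge6$, at most $C_n(\log\frac1\eps)^{1/(n-5)}$.

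\textbf{MSC 2020.} 41A05, 41A30, 41A63.

\textbf{Keywords.} Neural network operators; Boundary interpolation; Ridge functions; Mixed modulus of continuity; Lower bounds.

\section{Introduction}

Neural networks with one hidden layer can approximate any continuous function on a compact set \cite{Cy}. In two variables, such a network with activation function $\xi:\R\to\R$ has the form
\begin{equation}\label{net}
\mathcal N(\mathbf x)=\sum_{k=1}^{N}c_k\,\xi(a_k\cdot\mathbf x+b_k),\qquad \mathbf x\in\R^2,
\end{equation}
with constant coefficients $c_k$, weights $a_k$ and thresholds $b_k$. Neural network operators, such as those of Costarelli \cite{Co} and of Qian and Yu \cite{QY}, obtain these parameters from the target function by a formula.

Interpolation along all three edges of a triangle goes back to Barnhill, Birkhoff and Gordon \cite{BBG}. Bhat and Khan \cite{BK} joined the two subjects. Their Boolean sum operator $\mathcal B_{n_1,n_2,\xi}$ reproduces a function on the boundary of a triangle, and its error is bounded by the mixed modulus of continuity. However, it is not of the form \eqref{net}: its coefficients, such as $F(x_k,y)$, and its weights, such as $2mn_1/(a-y)$, depend on the input $(x,y)$. It is natural to try to remove this dependence. A network \eqref{net} whose weights point in $n$ directions is a sum of $n$ ridge functions, so the question is how well such sums can match boundary data.

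Two fixed directions cannot represent all continuous functions on a closed curve. This follows from the work of Sternfeld and Skopenkov, surveyed in \cite{Sk}. That survey also gives sets on which two fixed directions suffice for continuous functions but not for differentiable ones. Much less is known for three or more directions; see Ismailov \cite[\S1.4]{Is}. The closest positive results are those of Paneah \cite{Pa} and Shalit \cite{Sh}. For smooth data on curvilinear triangles, they study the Dirichlet problem for a third order hyperbolic equation whose solutions are sums of three ridge functions. On the whole plane, Aliev and Ismailov \cite{AI} showed that a smooth ridge sum can be rewritten with equally smooth profiles, up to a polynomial. We know of no earlier obstruction to Lipschitz profiles on the boundary of a triangle that covers all finite sets of directions, and of no estimate of its size.

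The objective of this paper is to prove such an obstruction and to estimate it from both sides. With merely continuous profiles, both conclusions of \cite{BK} survive the passage to constant weights, up to a constant factor, for functions continuous on the enclosing square. With Lipschitz profiles, exact interpolation of Lipschitz data is in general impossible. For the cost $\cL_n(\eps)$ of approximate interpolation with $n$ directions chosen independently of the data (Definition~\ref{dcost}), we prove
\begin{equation}\label{main}
c_n\frac{(\log\frac1\eps)^{1/(n+1)}}{\log\log\frac1\eps}\le \cL_n(\eps)\le C_n\Big(\log\frac1\eps\Big)^{1/(n-5)}
\end{equation}
for small $\eps$. The lower bound holds for $n\ge1$ and the upper bound for $n\ge6$. Both exponents are $1/n+O(1/n^2)$; we do not determine the exact exponent for a given $n$.

The lower bounds use sets that are almost invariant under finitely many affine maps of the line. The existence of such sets in discrete settings is known from the theory of expanders; see Klawe \cite{Kl} and Zhao \cite{Zh}. Here we need them on an interval, with bounds that are uniform over all real coefficients, and also inside a prescribed dense open set.

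\section{Preliminaries and known results}

By affine invariance we work on the triangle $\Delta$ with vertices $V_0=(0,0)$, $V_1=(1,0)$, $V_2=(0,1)$. The index $j$ is read modulo $3$. For a function $F$ on $\partial\Delta$ put
\[
F_j(t)=F\big((1-t)V_j+tV_{j+1}\big),\qquad 0\le t\le1 .
\]
The parameter $\tau=j+t$ identifies $\partial\Delta$ with $\R/3\mathbb Z$. We write $\|\cdot\|_A$ for the supremum norm on $A$, $\|\cdot\|_1$ for the norm of $L^1[0,1]$, $|E|$ for Lebesgue measure, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Constants depend only on their subscripts and may change from line to line.

\begin{definition}
A direction is an affine function $\ell$ with $\ell(\Delta)=[0,1]$. A ridge sum with $n$ terms is a function $G=\sum_{i=1}^n g_i\circ\ell_i$, where the $\ell_i$ are directions and $g_i\in C[0,1]$. The $g_i$ are called its profiles.
\end{definition}

After replacing $\ell$ by $1-\ell$ if necessary, every direction is one of the functions $\ell_{j,s}$, $0\le s\le1$, which take the values $0,1,s$ at $V_j,V_{j+1},V_{j+2}$. For $G=g\circ\ell_{j,s}$ we have
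\begin{equation}\label{trace}
G_j(t)=g(t),\qquad G_{j+1}(t)=g\big(1-(1-s)t\big),\qquad G_{j+2}(t)=g\big(s(1-t)\big).
\end{equation}

\begin{definition}\label{dcost}
Call $F\in C(\partial\Delta)$ $1$-Lipschitz if $\Lip(F_j)\le1$ for all $j$. Put
\[
\cL(\eps;\ell_1,\dots,\ell_n)=\sup_{F}\ \inf\Big\{\sum_{i=1}^n\Lip(g_i):\ \Big\|F-\sum_{i=1}^n g_i\circ\ell_i\Big\|_{\partial\Delta}\le\eps\Big\},
\]
where $F$ runs over the $1$-Lipschitz functions and $\inf\emptyset=\infty$. Let $\cL_n(\eps)$ be the infimum of this quantity over all $\ell_1,\dots,\ell_n$.
\end{definition}

As in \cite{QY,BK}, let $\mathscr A(m)$ be the class of nondecreasing functions $\xi$ equal to $0$ on $(-\infty,-m]$ and to $1$ on $[m,\infty)$. With $\Psi(x)=\xi(x+m)-\xi(x-m)$, the operator of Qian and Yu is
\[
\mathcal S_{N,\xi}g(t)=\sum_{k=0}^N g(k/N)\,\Psi\big(2m(Nt-k)\big),\qquad 0\le t\le1 .
\]

\begin{lemma}\label{lnet}
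If $\xi\in\mathscr A(m)$ and $g$ are Lipschitz, then
\[
\|\mathcal S_{N,\xi}g-g\|_{[0,1]}\le\Lip(g)/N,\qquad \Lip(\mathcal S_{N,\xi}g)\le2m\Lip(\xi)\Lip(g).
\]
\end{lemma}
\begin{proof}
On $[\frac kN,\frac{k+1}N]$ we have $\mathcal S_{N,\xi}g(t)=g(\frac kN)+\big(g(\frac{k+1}N)-g(\frac kN)\big)\,\xi\big(2m(Nt-k)-m\big)$, and both bounds follow.
\end{proof}

Hence \eqref{main} remains true, with constants depending also on $\xi$, if the ridge sums are required to be networks \eqref{net} with a given Lipschitz activation $\xi\in\mathscr A(m)$. The profile $g_i$ is then the subnetwork of the neurons in the $i$th direction.

We shall use three classical results.
\begin{enumerate}
\item[(J)] (Jackson's operators, after the cosine substitution; see \cite[Ch.~7]{DL}.) There are positive linear operators $J_n$ from $C[0,1]$ to the polynomials of degree at most $n$ such that $J_n1=1$ and $J_n(|\cdot-x|)(x)\le C/n$.
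\item[(D)] (Dirichlet.) For real $\alpha_1,\dots,\alpha_d$ and an integer $Q\ge1$, there is an integer $1\le q\le Q^d$ with $\langle q\alpha_i\rangle\le1/Q$ for all $i$.
\item[(B)] (Besicovitch \cite{Be}.) For distinct primes $p_1,\dots,p_r$ and positive integers $K_1,\dots,K_r$, the numbers $\prod_i p_i^{k_i/K_i}$, with integers $0\le k_i<K_i$, are linearly independent over $\mathbb Q$.
\end{enumerate}

Section~\ref{s3} constructs interpolation operators with constant weights. Section~\ref{s4} proves the lower bound in \eqref{main} and the impossibility of exact Lipschitz interpolation. Section~\ref{s5} proves the upper bound, and Section~\ref{s6} gives examples.

\section{Construction of operators}\label{s3}

The level lines of the three directions $\ell_{j,1/2}$ are parallel to the medians of $\Delta$. By \eqref{trace}, the ridge sum $G=\sum_jg_j\circ\ell_{j,1/2}$ has the boundary values
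\begin{equation}\label{med}
G_j(t)=g_j(t)+g_{j-1}\Big(1-\frac t2\Big)+g_{j+1}\Big(\frac{1-t}2\Big).
\end{equation}
Interpolation thus becomes a functional equation, in the manner of \cite{Pa,Sh}. We solve it by a series of Takagi--Weierstrass type. For $F\in C(\partial\Delta)$, let $f$ be the $3$-periodic function with $f(j+t)=F_j(t)$, and define
\begin{equation}\label{T}
u(\tau)=-\sum_{k=1}^\infty\frac{f\big((-2)^k\tau\big)}{(-2)^k},\qquad g_j(t)=u(j+t),\qquad \mathcal TF=\sum_{j=0}^2g_j\circ\ell_{j,1/2}.
\end{equation}
Below, $C^\beta$ is the H\"older class when $\beta$ is not an integer.

\begin{theorem}\label{t1}
Let $F\in C(\partial\Delta)$.
\begin{enumerate}
\item[(i)] $\mathcal TF=F$ on $\partial\Delta$, and $\|\mathcal TF\|_\Delta\le3\|F\|_{\partial\Delta}$.
\item[(ii)] If $0\le\beta<\infty$, $\beta\ne1$, and all $F_j\in C^\beta[0,1]$, then $F=\sum_jg_j\circ\ell_{j,1/2}$ on $\partial\Delta$ for some $g_j\in C^\beta[0,1]$.
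\item[(iii)] $\cL(\eps;\ell_{0,1/2},\ell_{1,1/2},\ell_{2,1/2})\le C\log\frac1\eps$ for $0<\eps\le\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The series converges uniformly, $\sup|u|\le\sup|f|$, and $2u(\tau)=f(-2\tau)-u(-2\tau)$. Let $\tau=j+t$. The last two terms in \eqref{med} are the values of $u$ at $j-\frac t2$ and $j+\frac32-\frac t2$. Multiplication by $-2$ sends both points to $\tau$ modulo $3$. So each of these terms equals $\frac12(f(\tau)-u(\tau))$, and $G_j(t)=f(\tau)$.

(ii) The moduli of continuity of $u$ and $f$ satisfy
\begin{equation}\label{mod}
\omega(u,\delta)\le\sum_{k\ge1}2^{-k}\omega(f,2^k\delta),
\end{equation}
which settles $\beta<1$. For $\beta>1$ we use a different solution of \eqref{med}. On triples $h=(h_0,h_1,h_2)$ of functions on $[0,1]$ put
\[
(Uh)_j(t)=\tfrac12h_{j-1}\big(1-\tfrac t2\big)+\tfrac12h_{j+1}\big(\tfrac{1-t}2\big).
\]
The derivative of \eqref{med} reads $G'=(I-U)g'$. Take $h_j=F_j'$. Then $\sum_j\int_0^1h_j=0$, and $U$ preserves this sum.

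Let $\theta=\min(1,\beta-1)$. The operator $U$ multiplies the largest $\theta$-H\"older seminorm of the components by at most $2^{-\theta}$. So the components of $U^kh$ have oscillation $O(2^{-k\theta})$. Their means $y_j^{(k)}$ have sum zero, whence
\[
y_j^{(k+1)}=\tfrac12\big(y_{j-1}^{(k)}+y_{j+1}^{(k)}\big)+O(2^{-k\theta})=-\tfrac12y_j^{(k)}+O(2^{-k\theta}).
\]
Thus $U^kh\to0$ uniformly at a geometric rate. Also $U$ multiplies the seminorm of order $\beta-1$ by at most $2^{1-\beta}$. Therefore $v=\sum_{k\ge0}U^kh$ converges in $C^{\beta-1}$, and $(I-U)v=h$. Let $g_j$ be a primitive of $v_j$. Then $G-F$ is constant on $\partial\Delta$, and we subtract this constant from $g_0$.

(iii) If $F$ is $1$-Lipschitz, then $\omega(f,\delta)\le\min(\delta,2)$, and \eqref{mod} gives $\omega(u,2^{-p})\le(p+2)2^{-p}$. Replace each profile in \eqref{T} by its piecewise linear interpolant with mesh $2^{-p}$. The new profiles have Lipschitz constants at most $p+2$, and the error is at most $3(p+2)2^{-p}$. This is at most $\eps$ for some $p\le C\log\frac1\eps$.
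\end{proof}

Next we recover the error estimate of \cite{BK}. The nodes $(x_k,y_l)$ used there can lie outside $\Delta$, so we take $F$ on the square.

\begin{definition}
For $F\in C([0,1]^2)$, let $\omega_{mixed}(F,\delta_1,\delta_2)$ be the supremum of $|F(x,y)-F(x',y)-F(x,y')+F(x',y')|$ over $|x-x'|\le\delta_1$ and $|y-y'|\le\delta_2$.
\end{definition}

\begin{theorem}\label{t2}
For $F\in C([0,1]^2)$ and $n_1,n_2\ge1$ there is a ridge sum $G$ with at most $n_1+n_2+5$ terms, whose directions may depend on $F$, such that
\[
G=F\ \text{ on }\partial\Delta,\qquad \|F-G\|_\Delta\le C\,\omega_{mixed}(F,1/n_1,1/n_2).
\]
\end{theorem}
\begin{proof}
Denote the modulus on the right by $\omega$. Subdividing a rectangle shows that its mixed difference is at most $(1+n_1|x-x'|)(1+n_2|y-y'|)\omega$ in absolute value. If $\omega=0$, then $F=F(x,0)+F(0,y)-F(0,0)$ is itself a ridge sum. Otherwise let $H=(J^x_{n_1}+J^y_{n_2}-J^x_{n_1}J^y_{n_2})F$. As usual for Boolean sums, we apply $J_{n_1}$ and $J_{n_2}$ to the mixed difference in the variables $x'$ and $y'$. By (J), this gives $\|F-H\|_\Delta\le C\omega$.

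The function $H$ is a sum of terms $x^kh(y)$ with $k\le n_1$ and $y^kh(x)$ with $k\le n_2$, where $h$ is continuous. Extend $h$ continuously to $\R$ and let $\varphi^{(k)}=h$. Then
\[
\delta^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\varphi(y+i\delta x)\longrightarrow x^kh(y)
\]
uniformly as $\delta\to0$, and likewise with $x,y$ exchanged. Using one small $\delta$ throughout, we obtain a ridge sum $G^*$ with $n_1+n_2+2$ terms and $\|F-G^*\|_\Delta\le(C+1)\omega$. Take $G=G^*+\mathcal T(F-G^*)$ and apply Theorem~\ref{t1}(i).
\end{proof}

\section{Lower bounds for Lipschitz data}\label{s4}

We now show that additional directions cannot remove the exception $\beta=1$ in Theorem~\ref{t1}. For a finite union of intervals $E\subset[0,1]$ and a Lipschitz function $F$ on $\partial\Delta$, put
\[
I_E(F)=\sum_{j=0}^2\int_EF_j'(t)\,dt .
\]
We look for sets $E$ such that $I_E$ almost annihilates all ridge sums in given directions $\ell_i=\ell_{j_i,s_i}$, $1\le i\le n$. Let $\Theta$ be a sublist of $s_1,1-s_1,\dots,s_n,1-s_n$ with no zero entry, and let $\kappa$ be the sum of the entries left out. Put
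\[
M_k=\Big\{\prod_{\theta\in\Theta}\theta^{k_\theta}:\ k_\theta\in\mathbb Z,\ |k_\theta|\le k\Big\}.
\]
Then $1\in M_k$ and $\#M_k\le(2k+1)^{2n}$.

\begin{lemma}\label{linv}
Let $K$ be a positive multiple of $3$ and let $\eta>0$. Let $B_0\subset\dots\subset B_K\subset\R$ be locally finite unions of closed intervals such that, for all $\mu\in M_K$,
\begin{enumerate}
\item[(a)] $\mu-B_k\subset B_{k+1}$ for $0\le k<K$;
\item[(b)] $|B_0\cap[0,1]|\ge\eta$ and $|B_K\cap[0,\mu]|\le K^2\eta\mu$.
\end{enumerate}
Put $A_k=\{t\in[0,1]:\mu t\in B_k\text{ for some }\mu\in M_k\}$. Then for some $k<K$ the set $E=A_k\cup(1-A_k)$ satisfies
\[
E\subset A_K,\qquad \eta\le|E|\le(2K+1)^{2n}K^2\eta,
\]
and every $G=\sum_ig_i\circ\ell_i$ with Lipschitz profiles satisfies
\begin{equation}\label{small}
|I_E(G)|\le\Big(C_n\frac{\log K}K\,|E|+\kappa\Big)\sum_{i=1}^n\Lip(g_i).
\end{equation}
\end{lemma}
\begin{proof}
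The sets $A_k$ increase with $k$, and $1-A_k\subset A_{k+1}$ by (a). For $\theta\in\Theta$, the definition of $M_k$ gives
\[
\theta A_k\subset A_{k+1},\qquad A_k\cap[0,\theta]\subset\theta A_{k+1}.
\]
By (b), $|A_0|\ge\eta$ and $|A_K|\le(2K+1)^{2n}K^2\eta$. So one of the $K/3$ ratios $|A_{3i+3}|/|A_{3i}|$ is at most
\[
\big((2K+1)^{2n}K^2\big)^{3/K}\le1+C_n\frac{\log K}K .
\]
Take $k=3i+1$ for this $i$. Then $A_k\subset E\subset A_{k+1}$ and $E=1-E$.

For $0\le\theta\le1$, let $D_\theta$ be the measure of the symmetric difference of $E\cap[0,\theta]$ and $\theta E$. Always $D_\theta\le\theta$. If $\theta\in\Theta$, both sets contain $A_{k-1}\cap[0,\theta]$ and are contained in $A_{k+2}\cap[0,\theta]$, so
\[
D_\theta\le|A_{k+2}|-|A_{k-1}|\le C_n\frac{\log K}K|E| .
\]
By \eqref{trace}, a change of variables and $E=1-E$,
\[
I_E(g\circ\ell_{j,s})=\Big(\int_{E\cap[0,s]}g'-\int_{sE}g'\Big)+\Big(\int_{E\cap[s,1]}g'-\int_{1-(1-s)E}g'\Big).
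\]
The two sets in the second bracket are the reflections of $E\cap[0,1-s]$ and $(1-s)E$ in the point $\frac12$. Hence $|I_E(g\circ\ell_{j,s})|\le(D_s+D_{1-s})\Lip(g)$. Summing over the directions gives \eqref{small}.
\end{proof}

\begin{theorem}\label{t3}
For every $n\ge1$ there are $c_n,\eps_n>0$ such that
\[
\cL_n(\eps)\ge c_n\frac{(\log\frac1\eps)^{1/(n+1)}}{\log\log\frac1\eps},\qquad 0<\eps<\eps_n .
\]
\end{theorem}
\begin{proof}
Fix any $n$ directions. Let $K$ be a multiple of $3$ that is large in terms of $n$ alone, and put $\eta=K^{-2n-3}$. Let $\Theta$ consist of the entries that are at least $2^{-K}$. Then $\kappa\le2n2^{-K}\le\eta/K$.

We first find a real number $z$ such that
\begin{equation}\label{z}
\langle z\mu\rangle\le\eta,\qquad 1\le z\mu\le\exp(C_nK^{n+1})\qquad\text{for all }\mu\in M_K .
\end{equation}
Put $\rho=\prod_{\theta\in\Theta}\theta^K$ and $Z=2^{4nK^2}$. For $\mu\in M_K$, the number $\rho\mu$ is a product of the entries of $\Theta$ with exponents between $0$ and $2K$. Hence $1/Z\le\rho\mu\le1$. Expanding the powers of $1-s_i$ writes $\rho\mu$ as an integer combination of the $d=(4K+1)^n$ monomials $s_1^{k_1}\cdots s_n^{k_n}$, $0\le k_i\le4K$. The absolute values of the coefficients have sum at most $4^{nK}$.

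Apply (D) to these monomials multiplied by $Z$, with $Q=\lceil4^{nK}/\eta\rceil$, and put $z=qZ\rho$. Then $\langle z\mu\rangle\le4^{nK}/Q\le\eta$ and $1\le z\mu\le ZQ^d$. This proves \eqref{z}.

Let $B_k=\{x:\langle zx\rangle\le(k+1)\eta\}$. Condition (a) follows from \eqref{z}. For $y\ge1$ and $0<\delta\le\frac12$, the set $\{t\in[0,1]:\langle yt\rangle\le\delta\}$ consists of at most $y+2$ intervals, and its measure lies between $\delta$ and $4\delta$. Taking $y=z\mu$ gives (b), since $4(K+1)\le K^2$. So Lemma~\ref{linv} provides a set $E$ with $\eta\le|E|\le9^n/K\le\frac12$. By \eqref{z}, $E$ is a union of $N$ disjoint intervals, where
\[
12N/\eta\le\exp(C_n'K^{n+1}).
\]

Define $F_j(t)=|E\cap[0,t]|-t|E|$ for $j=0,1,2$. These functions vanish at $0$ and $1$, so they define a $1$-Lipschitz function $F$ on $\partial\Delta$. Moreover
\[
I_E(F)=3|E|(1-|E|)\ge\tfrac32|E| .
\]
Suppose that $\eps\le\exp(-C_n'K^{n+1})$, and that $\|F-G\|_{\partial\Delta}\le\eps$ for a ridge sum $G$ in the given directions with Lipschitz profiles. Since $I_E$ is a sum of $3N$ increments, $|I_E(F-G)|\le6N\eps\le|E|/2$. Thus $I_E(G)\ge|E|$. Now \eqref{small} and $\kappa\le|E|/K$ give
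\[
\sum_i\Lip(g_i)\ge c_n\frac K{\log K}.
\]
None of the constants depends on the directions. To finish, take for $K$ the largest multiple of $3$ with $C_n'K^{n+1}\le\log\frac1\eps$.
\end{proof}

The function in this proof depends on the directions. We now give one function that defeats all directions at once.

\begin{theorem}\label{t4}
\begin{enumerate}
\item[(i)] Let $\cC\subset[0,1]$ be a closed nowhere dense set of positive measure containing $0$ and $1$. Define a $1$-Lipschitz function $F$ on $\partial\Delta$ by
\[
F_j(t)=t|\cC|-|\cC\cap[0,t]|,\qquad j=0,1,2 .
\]
Then no finite ridge sum with Lipschitz profiles equals $F$ on $\partial\Delta$.
\item[(ii)] Let $C^1_b(\R^2)$ be the Banach space of bounded $C^1$ functions with bounded gradient. Its elements that agree on $\partial\Delta$ with a finite ridge sum with Lipschitz profiles form a set of the first category.
\end{enumerate}
\end{theorem}
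\begin{proof}
(i) Suppose that $F=\sum_{i=1}^ng_i\circ\ell_i$ on $\partial\Delta$ with Lipschitz $g_i$. Let $\Theta$ consist of all nonzero entries, so that $\kappa=0$. Fix a positive multiple $K$ of $3$. The set $\cC^*=\bigcup_{\mu\in M_K}\mu\cC$ is closed and nowhere dense, and it contains $0$ and $M_K$. For integers $l\ge0$ let
\[
P_l=\Big\{\sum_{\mu\in M_K}c_\mu\mu:\ c_\mu\in\mathbb Z,\ |c_\mu|\le l\Big\}.
\]
By Baire's theorem there is $x\in\R$ such that none of the finite sets $Y_l=(P_l+x)\cup(P_l-x)$ meets $\cC^*$. These sets increase with $l$, and $Y_l=-Y_l$ and $Y_l\pm\mu\subset Y_{l+1}$ for $\mu\in M_K$.

Let $\rho=\min M_K$, and choose an integer $R\ge\max M_K/\rho$. The number $\nu(l)=\#(Y_l\cap[0,\rho))$ is nondecreasing, is positive for large $l$, and grows at most polynomially. So there is $J\ge R$ such that
\[
\nu_0:=\nu(J-R)>0,\qquad \nu(J+K+R)\le2\nu_0 .
\]
Let $J\le l\le J+K$ and $0\le i\le R$. Translation by $\pm i\rho$ shows that $Y_l$ has between $\nu_0$ and $2\nu_0$ points in $[i\rho,(i+1)\rho)$. Consequently
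\[
\#(Y_J\cap[0,1])\ge\frac{\nu_0}{2\rho},\qquad \#(Y_{J+K}\cap[0,\mu])\le\frac{4\nu_0\mu}\rho\quad(\mu\in M_K).
\]

Choose $\delta>0$ so small that the intervals $[y-\delta,y+\delta]$, $y\in Y_{J+K}$, are disjoint and miss $\cC^*$. In particular, they contain no endpoint of an interval $[0,\mu]$. The sets $B_k=Y_{J+k}+[-\delta,\delta]$ then satisfy (a), and they satisfy (b) with $\eta=\delta\nu_0/\rho$, since $8\le K^2$. As $B_K$ misses $\cC^*$, the set $A_K$ misses $\cC$. Hence $F_j'=|\cC|$ on the set $E$ of Lemma~\ref{linv}, and
\[
3|\cC|\,|E|=I_E(F)\le C_n\frac{\log K}K\,|E|\sum_i\Lip(g_i).
\]
Dividing by $|E|>0$ and letting $K\to\infty$ gives a contradiction.

(ii) Let $W_N\subset C(\partial\Delta)$ consist of the ridge sums with $N$ terms whose profiles satisfy $\|g_i\|_{[0,1]}+\Lip(g_i)\le N$. The set of directions is compact, so $W_N$ is compact by the Arzel\`a--Ascoli theorem. Its preimage under restriction is therefore closed in $C^1_b(\R^2)$, and it suffices to show that this preimage contains no ball.

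Suppose that it does. Every scalar multiple of $W_N-W_N$ lies in some $W_{N'}$. So each bounded subset of $C^1_b(\R^2)$ restricts into some $W_{N'}$. The function $F$ of (i) has a bounded Lipschitz extension to $\R^2$. The mollifications of this extension are bounded in $C^1_b(\R^2)$ and converge uniformly. Hence $F\in W_{N'}$ for some $N'$, contrary to (i).
\end{proof}

\section{Directions with nearly optimal cost}\label{s5}

Theorem~\ref{t1}(iii) gives the cost $O(\log\frac1\eps)$, far above the bound of Theorem~\ref{t3} when $n$ is large. In this section we show that the lower bound has nearly the right exponent. For this we need directions that have no simple almost invariant sets.

Fix $r\ge1$. Let $p_1,\dots,p_r$ be the first $r$ primes and $P=p_1\cdots p_r$. Let $K$ be a power of $2$ that is large in terms of $r$, and put
\[
\lambda_i=p_i^{1/K}\in[1,2],\qquad X=2^{K^{r+1}} .
\]
Let $\Sigma$ be the list of the $K^{r+1}$ numbers $2^{k_0}\lambda_1^{k_1}\cdots\lambda_r^{k_r}$ with integers $0\le k_i<K$. The next proof uses the Riesz product argument from Rudin's inequality; see \cite[Ch.~4]{TV}.

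\begin{lemma}\label{lgap}
There are $b_1,b_2\in[1,2]$ with the following property. For every integer $1\le q\le X$, at least one $b\in\{b_1,b_2\}$ satisfies
\begin{equation}\label{gap}
\frac1{K^{r+1}}\sum_{\sigma\in\Sigma}\big(1-\cos2\pi qb\sigma\big)\ge\frac1{80}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $q$ and put $t=\max(K,\log_2q)$. Let $d$ be the least power of $2$ with $d\ge t/K$. Then $d<2t/K$ and $d\le K^r$, so we can write $d=K_1\cdots K_r$ with each $K_i$ dividing $K$. Put $L=\lfloor0.9\,t/d\rfloor$. For large $K$ we have $1\le L\le K$ and $Ld\ge0.8\,t$. Let
\[
\Omega=\Big\{\prod_ip_i^{k_i/K_i}:0\le k_i<K_i\Big\},\qquad \Sigma'=\{2^k\zeta:0\le k<L,\ \zeta\in\Omega\}.
\]

We claim that every nontrivial combination $\alpha$ of the $Ld$ elements of $\Sigma'$ with coefficients in $\{0,\pm1\}$ satisfies
\begin{equation}\label{sep}
|\alpha|\ge1/q .
\end{equation}
Indeed, $\alpha=\sum_{\zeta\in\Omega}c_\zeta\zeta$ with integers $|c_\zeta|<2^L$ that are not all zero. By (B), $\alpha\ne0$. If $d=1$, then $\alpha$ is an integer and \eqref{sep} holds. If $d>1$, then $q=2^t$. The number $\alpha$ is an algebraic integer of degree at most $d$, and its conjugates have modulus at most $2^LK^rP$. Their product is a nonzero integer, so for large $K$
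\[
-\log_2|\alpha|\le dL+d\log_2(K^rP)\le0.9\,t+\frac{2t}K\log_2(K^rP)\le t .
\]
This proves \eqref{sep}.

Consider the blocks $2^{hL}\lambda_1^{h_1}\cdots\lambda_r^{h_r}\Sigma'$, where $0\le h<\lfloor K/L\rfloor$ and $0\le h_i<K/K_i$. They are disjoint sublists of $\Sigma$, they cover at least half of $\Sigma$, and each of them has property \eqref{sep}. Let
\[
w(b)=\Big(\frac{\sin\pi(b-3/2)}{\pi(b-3/2)}\Big)^2 .
\]
Then $w\ge\frac13$ on $[1,2]$, $\int_\R w=1$, and $\int_\R w(b)e^{2\pi iyb}\,db=0$ for $|y|\ge1$. By convexity, $e^{2\cos\vartheta}\le\cosh2+\sinh2\cos\vartheta$. Hence, for each block $\Sigma''$,
\begin{align*}
\int_1^2\exp\Big(2\sum_{\sigma\in\Sigma''}\cos2\pi qb\sigma\Big)db
&\le3\int_\R w(b)\prod_{\sigma\in\Sigma''}\big(\cosh2+\sinh2\cos2\pi qb\sigma\big)\,db\\
&=3(\cosh2)^{Ld}.
\end{align*}
The equality holds because, by \eqref{sep}, all other terms of the expanded product have frequency at least $1$ in absolute value.

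Call a block bad for $b$ if the mean of $\cos2\pi qb\sigma$ over it exceeds $0.95$. We have $e^{-1.9}\cosh2<0.57<2^{-0.8}$. By Markov's inequality, a given block is therefore bad on a subset of $[1,2]$ of measure at most $3\cdot2^{-0.8Ld}\le3\cdot2^{-0.64t}$. By Markov's inequality again, the set of $b$ for which at least half of the blocks are bad has measure at most $6\cdot2^{-0.64t}$. For every other $b$, the left side of \eqref{gap} is at least $\frac12\cdot\frac12\cdot0.05=\frac1{80}$.

Thus the pairs $(b_1,b_2)\in[1,2]^2$ that fail for some $q$ have measure at most
\[
36\Big(2^K\,2^{-1.28K}+\sum_{q>2^K}q^{-1.28}\Big),
\]
which is less than $1$ for large $K$.
\end{proof}

Fix such $b_1,b_2$, and put
\[
S=\{1/2,\ 1/b_1,\ 1/b_2,\ 1/\lambda_1,\dots,1/\lambda_r\}\subset[\tfrac12,1].
\]

\begin{lemma}\label{lpoin}
Let $\psi$ be a $1$-periodic function with mean $\bar\psi$ and with variation at most $2$ per period. Suppose that $\|\psi(s\,\cdot)-\psi\|_1\le\delta$ for all $s\in S\cup\{2\}$. Then
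\[
\|\psi-\bar\psi\|_1\le C_r\big(K\delta+1/X\big).
\]
\end{lemma}
\begin{proof}
Put $v(\alpha)=\|\psi(\cdot+\alpha)-\psi\|_1$. We first show that
\begin{equation}\label{shift}
v(\alpha)\le C_rK\delta\qquad\text{for }\alpha\in b_1\Sigma\cup b_2\Sigma .
\end{equation}
Let $R=2^h$ be the least power of $2$ with $R\ge2P+1$. Doubling preserves Lebesgue measure modulo $1$, so
\begin{equation}\label{dbl}
\|\psi(R\,\cdot)-\psi\|_1\le h\delta,\qquad v(2\alpha)\le v(\alpha)+2\delta .
\end{equation}
For $s\in S$, compare in turn $\psi(Rst)$, $\psi(st)$, $\psi(t)$ and $\psi(Rt)$ in $L^1[0,1]$. The three distances are at most $2h\delta$, $\delta$ and $h\delta$. Therefore
\[
\int_0^R|\psi(st)-\psi(t)|\,dt\le R(3h+1)\delta .
\]
Let $\alpha=b\lambda_1^{k_1}\cdots\lambda_r^{k_r}$ with $b\in\{b_1,b_2\}$ and $0\le k_i<K$. Then $1/\alpha$ is a product of at most $rK$ elements of $S$, and all partial products lie in $[\frac1{2P},1]$. Telescoping, with a change of variables in each term, gives
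\[
\int_0^R|\psi(t/\alpha)-\psi(t)|\,dt\le2P\,rK\,R(3h+1)\delta .
\]
The function $\psi(t/\alpha)$ has period $\alpha$, and $1+\alpha\le R$. So $v(\alpha)$ is at most twice the last bound. Fewer than $K$ applications of \eqref{dbl} now give \eqref{shift}.

We finish as in the easy half of Cheeger's inequality. Let $\mu$ be the sum of the uniform probability measures on the lists $b_1\Sigma$, $b_2\Sigma$ and on the interval $[0,1/X]$. For every integer $q\ne0$,
\[
\int(1-\cos2\pi q\alpha)\,d\mu(\alpha)\ge\frac1{80}.
\]
For $|q|\le X$ this is Lemma~\ref{lgap}, and for $|q|>X$ the interval alone contributes at least $1-\frac1{2\pi}$. Let $\chi$ be a $1$-periodic indicator function with Fourier coefficients $c_q$. By Parseval's identity,
\[
v_\chi(\alpha):=\|\chi(\cdot+\alpha)-\chi\|_1=2\sum_{q\ne0}|c_q|^2(1-\cos2\pi q\alpha).
\]
Hence $\int_0^1v_\chi(\alpha)\,d\alpha\le80\int v_\chi\,d\mu$. Apply this to the indicator of $\{\psi>y\}$ and integrate over $y\in\R$. We obtain
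\[
\|\psi-\bar\psi\|_1\le\int_0^1v(\alpha)\,d\alpha\le80\int v\,d\mu .
\]
The lemma follows from \eqref{shift} and the bound $v(\alpha)\le2|\alpha|$.
\end{proof}

\begin{theorem}\label{t5}
For every $n\ge6$ there is $C_n$ such that
\[
\cL_n(\eps)\le C_n\Big(\log\frac1\eps\Big)^{1/(n-5)},\qquad 0<\eps\le\tfrac12 .
\]
\end{theorem}
\begin{proof}
The case $n=6$ follows from Theorem~\ref{t1}(iii), so let $n=r+6$ with $r\ge1$. We use the directions
\[
\ell_{0,0},\quad \ell_{1,0},\quad \ell_{2,0},\qquad \ell_{0,s}\quad(s\in S).
\]
There are at most $n$ of them. Let $W$ be the convex set of ridge sums in these directions with $\Lip(g_i)\le\Lambda$ for all $i$. The parameters $K$ and $\Lambda$ are chosen at the end, in terms of $r$ and $\eps$ only.

Suppose that $F$ is $1$-Lipschitz and that no $G\in W$ satisfies $\|F-G\|_{\partial\Delta}\le\eps$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $\partial\Delta$, of total variation $1$, such that
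\begin{equation}\label{hb}
\int F\,d\nu\ge\eps+\sup_{G\in W}\int G\,d\nu .
\end{equation}
Since $W$ contains the constants, $\nu(\partial\Delta)=0$. Identify $\partial\Delta$ with $[0,3)$, and put $\phi_j(t)=-\nu([0,j+t])$ for $0\le t<1$. Integration by parts gives
\[
\int H\,d\nu=\sum_j\int_0^1\phi_jH_j'\,dt
\]
for every Lipschitz $H$ on $\partial\Delta$. By \eqref{trace}, the supremum of $\int g\circ\ell_{j,s}\,d\nu$ over $\Lip(g)\le1$ therefore equals
\[
\delta(j,s)=\int_0^s\Big|\phi_j(t)-\phi_{j+2}\Big(1-\frac ts\Big)\Big|\,dt+\int_s^1\Big|\phi_j(t)-\phi_{j+1}\Big(\frac{1-t}{1-s}\Big)\Big|\,dt .
\]
Let $\delta$ be the sum of these numbers over our directions. The supremum in \eqref{hb} is $\Lambda\delta$.

Write $\check\phi(t)=\phi(1-t)$, so that $\delta(j,0)=\|\phi_j-\check\phi_{j+1}\|_1$. In the cycle
\[
\phi_0,\ \check\phi_1,\ \phi_2,\ \check\phi_0,\ \phi_1,\ \check\phi_2,\ \phi_0
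\]
the successive $L^1$ distances are $\delta(0,0),\delta(1,0),\delta(2,0)$, followed by the same three numbers. So all six functions lie within $\delta$ of $\phi_0$.

Let $\psi$ be the $1$-periodic extension of $\phi_0$. Its variation per period is at most $2$. For $s\in S$, the first integral in $\delta(0,s)$ gives
\[
\|\psi(s\,\cdot)-\psi\|_1\le\frac{\delta(0,s)}s+\|\check\phi_2-\phi_0\|_1\le3\delta .
\]
The two integrals in $\delta(0,\frac12)$ compare $\psi(t)$ with $\check\phi_2(2t)$ on $[0,\frac12]$ and with $\check\phi_1(2t-1)$ on $[\frac12,1]$. Hence $\|\psi(2\,\cdot)-\psi\|_1\le2\delta$, and Lemma~\ref{lpoin} applies with $3\delta$ in place of $\delta$. Since $\sum_j\int_0^1F_j'=0$ and $|F_j'|\le1$,
\[
\int F\,d\nu=\sum_j\int_0^1(\phi_j-\bar\psi)F_j'\,dt\le2\delta+3\|\psi-\bar\psi\|_1\le C_r'\big(K\delta+1/X\big).
\]
Let $K$ be the least power of $2$ that is large enough for Lemma~\ref{lgap} and satisfies $C_r'2^{-K^{r+1}}<\eps$. Put $\Lambda=C_r'K$. Then the last display contradicts \eqref{hb}. Therefore $\cL_n(\eps)\le n\Lambda\le C_n(\log\frac1\eps)^{1/(r+1)}$.
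\end{proof}

\section{Examples and Error Analysis}\label{s6}

\begin{enumerate}
\item Let $\cC$ be the Smith--Volterra--Cantor set, of measure $\frac12$, and prescribe the values $\frac t2-|\cC\cap[0,t]|$ on each edge. By \eqref{mod}, the operator $\mathcal T$ interpolates these data with three profiles whose modulus of continuity is $O(\delta\log\frac1\delta)$. By Theorem~\ref{t4}, no finite number of directions allows profiles with modulus $O(\delta)$. In particular, the profiles in Theorem~\ref{t2} cannot always be taken Lipschitz when $F$ is Lipschitz, or even when $F$ is of class $C^1$.

\item Fix directions whose parameters $s_i$ are all rational, for instance the medians. In the proof of Theorem~\ref{t3}, let $\Theta$ contain all nonzero entries, and let $Z$ be the product of their numerators and denominators. For $z=Z^K$, every $z\mu$ with $\mu\in M_K$ is an integer in $[1,Z^{2K}]$. The rest of that proof then applies with $K$ in place of $K^{n+1}$, and gives
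\[
\cL(\eps;\ell_1,\dots,\ell_n)\ge c\,\frac{\log\frac1\eps}{\log\log\frac1\eps}
\]
for small $\eps$, with $c>0$ depending on the directions. So Theorem~\ref{t1}(iii) is sharp up to the double logarithm, and no fixed set of rational directions attains the bound of Theorem~\ref{t5} for $n\ge7$.
\end{enumerate}

These results can also be read as error estimates. Impose a large budget $\sum_i\Lip(g_i)\le\Lambda$, and consider the worst boundary error over $1$-Lipschitz data. Inverting the bounds above gives Table~\ref{tab}. By Lemma~\ref{lnet}, the table applies equally to networks \eqref{net} with any Lipschitz activation in $\mathscr A(m)$ and any number of neurons in the given directions. This includes the three activations used in \cite{BK}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Directions & Error at least & Error at most\\
\hline
The three medians & $\exp(-C\Lambda\log\Lambda)$ & $\exp(-c\Lambda)$\\
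The best $n\ge6$ directions for this $\Lambda$ & $\exp\big(-C_n(\Lambda\log\Lambda)^{n+1}\big)$ & $\exp(-c_n\Lambda^{n-5})$\\
\hline
\end{tabular}
\caption{Worst-case boundary error, with directions independent of the data.}\label{tab}
\end{table}

\end{document}
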